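# The Minimax Regret of Audits at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blocki, Christin, Datta and Sinha modeled privacy audits as a repeated game in which a defender chooses among $N$ inspection strategies, not all of them always available, and learns from bounded unbiased estimates of her losses. We determine the best regret guarantee that such estimates allow. Over $T$ audit cycles and with failure probability $\epsilon\le 1/2$, the minimax average regret is**

$$(1+o(1))\,\frac{\sqrt{\ln N}+2\sqrt{\ln (N/\epsilon)}+\sqrt{\ln (1/\epsilon)}}{\sqrt{2T}}$$

**whenever $N\to\infty$ and $\ln(N/\epsilon)=o(T)$. The upper bound comes from a new audit mechanism and has an explicit form for every $N$, $T$ and $\epsilon$. Exponential weights cannot attain it at high confidence, whatever the learning rate. The lower bound uses an adversary who conceals the drift of the estimation errors by altering a small fraction of the feedback. We also obtain a bound of the same order from the inspections alone, without assuming that a bounded estimator exists.**

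## I. Introduction

A hospital that gives its staff broad access to patient records must rely on audits to find misuse. It can inspect only some of the accesses, so it never learns exactly what a different allocation of its budget would have achieved. Blocki, Christin, Datta and Sinha [1] treated this as regret minimization with sleeping experts and estimated losses. Their main theorem states that, with probability at least $1-\epsilon$, their mechanism RMA has average regret at most

$$2\sqrt{\frac{2\ln N}{T}}+2\sqrt{\frac{2\ln(4N/\epsilon)}{T}}+\frac{2\ln N}{T}.\tag{1}$$

They stress exact bounds because an organization completes few audit cycles. Halving the constant in (1) divides the waiting time for a given guarantee by about four.

When losses are observed exactly, the optimal average regret is asymptotically $\sqrt{\ln N/(2T)}$ [2]. To our knowledge, the corresponding value for estimated losses at a prescribed confidence level has not been determined. We give an **audit mechanism** that improves (1), and a **lower bound** that matches it for every ratio between $\ln(1/\epsilon)$ and $\ln N$. We then construct a **loss estimator** that needs no statistical model of where violations occur.

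### A. Overview of Results

Throughout, $n=\ln N$, $\kappa=\ln(1/\epsilon)$, and

$$\Phi=\frac{\sqrt n+2\sqrt{n+\kappa}+\sqrt\kappa}{\sqrt{2T}}.$$

*Regret property:* The table gives the leading terms of the average regret, multiplied by $\sqrt{2T}$.

| Method | Bound |
|---|---|
| RMA [1] | $4\sqrt n+4\sqrt{n+\kappa}$ |
| Optimally tuned exponential weights [3]–[5], with the error analysis of [1] | $\sqrt n+4\sqrt{n+\kappa}$ |
| Our upper bound (Theorem 1) | $\sqrt n+2\sqrt{n+\kappa}+\sqrt\kappa$ |
| Our lower bound (Theorem 2) | $\sqrt n+2\sqrt{n+\kappa}+\sqrt\kappa$ |

*Audit mechanism:* Our mechanism gives extra weight to a strategy whose estimated losses fluctuate relative to the defender's own, since such a strategy may be better than it appears. It takes $O(N)$ time per round, as RMA does. A better analysis of RMA would not have sufficed (Proposition 1).

*Adversary:* Regret has three sources. The defender must learn from the estimates, the estimates may misrepresent some strategy, and her own realized losses may be unlucky. We construct an adversary who makes all three reach their extreme values in the same run.

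*Estimator:* The example estimator of [1] needs the probability with which each successive inspection finds a violation. Theorem 3 dispenses with this knowledge and lets the adversary place the violations anywhere in the inspection order.

Section II sets up the game, and Section III states the mechanism and the two main theorems. Section IV discusses their scope, and Section V gives the estimator. Section VI outlines the proofs, which appear in full in the appendices. Sections VII and VIII cover related work and open questions.

## II. Model

*Action space:* The defender has $N\ge2$ strategies, called experts. In an audit, an expert $s$ is a vector whose entry $s[k]$ is the number of tasks of type $k$ to inspect. It is *awake* in a round if enough tasks were performed and its cost $C\cdot s$ is within that round's budget. Only Section V uses this structure.

*Round of play:* In round $t=1,\dots,T$, the adversary moves, and her move determines a nonempty set $\mathsf{AWAKE}^t$. The defender sees this set, chooses a distribution $p^t$ on it, and plays $s^t\sim p^t$. A loss vector $L^t\in[0,1]^N$ and an estimate $\tilde L^t\in[0,1]^N$ are then realized, and the defender receives $\tilde L^t$. Both vectors are random, as in [1], because violations are detected by chance.

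A *mechanism* computes $p^t$ from the awake sets so far, the earlier estimates and private coins. An *environment* is an adversary together with an estimator. It may adapt to the whole past.

*Accuracy:* Let $E_t$ denote expectation given the earlier rounds, the adversary's current move and $p^t$. The environment is *accurate* if

$$E_t[\tilde L^t(s)]=E_t[L^t(s)]\qquad\text{for all } t \text{ and all } s\in\mathsf{AWAKE}^t .$$

In [1] the errors $\tilde L^t(s)-L^t(s)$ are assumed to be centered once the moves are fixed, and to be independent across rounds. We read the centering as conditional on the past. The proof in [1] needs this reading because $p^t$ depends on earlier errors. We do not assume independence.

*Regret:* For a vector $v$, let $r^t_s(v)=\langle p^t,v\rangle-v(s)$ if $s$ is awake in round $t$, and let $r^t_s(v)=0$ otherwise. Write $\tilde r^t_s=r^t_s(\tilde L^t)$ and $\bar r^t_s=E_t[r^t_s(L^t)]$. Accuracy gives $E_t[\tilde r^t_s]=\bar r^t_s$. Define

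$$\mathbf{Regret}(s)=\sum_{t=1}^T r^t_s(L^t),\qquad \overline{\mathbf{Regret}}(s)=\sum_{t=1}^T\bar r^t_s .$$

The first quantity is the regret of [1]. We call the second the *mean regret*.

The *minimax regret* $V(N,T,\epsilon)$ is the infimum of all $x$ for which some mechanism satisfies $\Pr[\max_s\mathbf{Regret}(s)>xT]\le\epsilon$ in every accurate environment.

## III. Audit Mechanism and Property

### A. Audit Mechanism

Our mechanism, Optimistic Regret Minimizing Audit (ORMA), has parameters $\eta>0$ and $0<\lambda<1$.

**Algorithm 1** ORMA

- **Initialize:** Set $w^1_s=1$ for every expert $s$.
- **Select Move:** In round $t$, let $p^t_s$ be proportional to $w^t_s$ on $\mathsf{AWAKE}^t$, and play $s^t\sim p^t$.
- **Update Weights:** On receiving $\tilde L^t$, set
$$w^{t+1}_s=w^t_s\,\bigl(1-\lambda\tilde r^t_s\bigr)^{-\eta/\lambda}.$$

The logarithm of a weight changes by about $\eta\bigl(\tilde r^t_s+\lambda(\tilde r^t_s)^2/2\bigr)$. Thus $\eta$ is a learning rate, and $\lambda$ sets a bonus for fluctuation. The square $(\tilde r^t_s)^2$ can be close to $1$ for a single expert. The defender pays only for its average under $p^t$, which is at most $1/4$.

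### B. Property

Let $m=\ln(3N/\epsilon)$, and set

$$\eta=\frac{\sqrt{8n/T}}{1+\sqrt{8m/T}},\qquad \lambda=\frac{\sqrt{8m/T}}{1+\sqrt{8m/T}}.\tag{2}$$

**Theorem 1.** *Let $N\ge2$, $T\ge1$ and $0<\epsilon<1$. In every accurate environment, with probability at least $1-\epsilon$, ORMA with parameters (2) satisfies*

$$\max_s\frac{\mathbf{Regret}(s)}{T}\le\frac{\sqrt{\ln N}+2\sqrt{\ln(3N/\epsilon)}+\sqrt{\ln(3/\epsilon)}}{\sqrt{2T}}+\frac{2\ln(3N/\epsilon)}{T}.$$

**Theorem 2.** *Along any sequence of parameters with $N\to\infty$, $\epsilon\le1/2$ and $\ln(N/\epsilon)/T\to0$,*

$$V(N,T,\epsilon)=(1+o(1))\,\Phi .$$

*The lower bound holds with a constant awake set and an environment that ignores the defender's moves. If $\ln(1/\epsilon)=o(\ln N)$, the error vectors can also be taken independent across rounds.*

**Remark 1.** *Theorem 1 is strictly stronger than (1) whenever (1) is at most $1$. In that case $2m/T\le\sqrt{m/(2T)}$, so our bound is at most $(\sqrt n+4\sqrt m)/\sqrt{2T}$. The ratio of the leading terms lies between $4/3$ and $8/3$, and it tends to $8/3$ for fixed $\epsilon$.*

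**Remark 2.** *In the regime of Theorem 2, the minimax value for mean regret is $(1+o(1))(\sqrt n+\sqrt{n+\kappa})/\sqrt{2T}$, and ORMA attains this as well (Appendix D).*

The hospital example of [1] has $N=9$, $\epsilon=1/100$ and five years of daily audits, so $T=1825$. There (1) gives $0.29$, and Theorem 1 gives less than $0.17$. Theorem 1 gives a bound below $0.29$ already for $T=650$.

## IV. Discussion

Call a mechanism *monotone* if, in games where all experts are always awake, it gives probability at most $1/N$ to an expert whose cumulative estimated loss is strictly the largest. RMA is monotone, and so is exponential weights with any learning rate.

**Proposition 1.** *Let $N\to\infty$, $\kappa\to\infty$ and $\kappa=o(T)$. There is an accurate environment with independent errors in which every monotone mechanism has average regret at least $(4-o(1))\sqrt{\kappa/(2T)}$ with probability greater than $\epsilon$.*

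For $\epsilon\le N^{-3}$ this exceeds $\Phi$ by a constant factor, which tends to $4/3$ as $\kappa/n\to\infty$.

Unlike RMA, our mechanism takes $\epsilon$ as an input. If $\epsilon$ is unknown, one can use the limit $\lambda\to0$ with $\eta=\sqrt{8n/T}$. This is ordinary exponential weights, and its estimated regret is at most $\sqrt{Tn/2}$. Applying the proof of Lemma 3 below to the errors, which lie in $[-1,1]$, gives the bound

$$\frac{\sqrt{\ln N}+2\sqrt{\ln(2N/\epsilon)}+2\sqrt{\ln(2/\epsilon)}}{\sqrt{2T}}$$

for every $\epsilon$. The bonus in ORMA halves the last term.

Theorem 2 concerns mechanisms that, like RMA, use audit outcomes only through the estimates and must work for every accurate estimator. A defender who knows more about her loss function or estimator, or who uses further observations, may do better. Also, outside the range $\kappa=o(n)$, the errors in our lower bound are conditionally centered but not independent.

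## V. Estimating Losses

A strategic employee may influence where her violations fall in the order of inspection. In that case an estimator that is accurate for each fixed $s^t$ does not exist in general. Moving a violation between two uninspected positions changes the expected loss of other experts, but it does not change the distribution of the outcome. We therefore use the randomness of $s^t$ itself.

*Setting:* In each round there are at most $U_k$ tasks of type $k$. The adversary's move specifies their order and which of them are violations. Expert $s$ inspects the first $s[k]$ tasks of each type $k$, and an inspected violation is always detected. Each violation carries an independent coin of known bias, which decides whether it is exposed externally if it is not inspected.

The reputation loss of each type is a known function of the numbers of internal and external detections. Let $f_k(j)$ be its value in the current round when the first $j$ tasks of type $k$ are inspected. Then

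$$L^t(s)=C\cdot s+\sum_kf_k(s[k]),$$

scaled to lie in $[0,1]$ for awake $s$. Let $[-u_k,\Delta_k-u_k]$ be a known interval containing every possible increment $f_k(j)-f_k(j-1)$, and put $D=\sum_kU_k\Delta_k$.

*Example loss function:* Suppose that internal and external detections cost $R_{int}[k]\le R_{ext}[k]$ each, as in the example of [1]. The increments are $0$, $R_{int}[k]$ and $R_{int}[k]-R_{ext}[k]$, so we may take $\Delta_k=R_{ext}[k]$. Then $D$ is the reputation loss when every task is an externally exposed violation. Hence $D\le1$ if the scale covers that outcome.

*Estimator:* After the round, the defender can compute $f_k(j)$ for every $j\le s^t[k]$. She knows which inspected tasks were violations and how many other violations were exposed. She can toss the unused coins of the inspected violations herself. Define

$$d_{kj}=f_k(j)-f_k(j-1)+u_k,\qquad \chi_{kj}(s)=\mathbf 1\{s[k]\ge j\},\qquad P_{kj}=\sum_sp^t_s\chi_{kj}(s).$$

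For awake $s$, set

$$\tilde L^t(s)=\sum_k\Bigl((C[k]-u_k)\,s[k]+\sum_{j=1}^{s[k]}\frac{d_{kj}\,\chi_{kj}(s^t)}{P_{kj}}\Bigr).\tag{3}$$

The denominators are positive because every awake expert has positive weight. These estimates need not lie in $[0,1]$, but they have the following properties.

**Claim 1.** *Let $\sigma^2=\frac14+D^2$. The estimator (3) satisfies*

$$E_t[\tilde r^t_s]=\bar r^t_s,\qquad \tilde r^t_s\le1+D,\qquad E_t\sum_sp^t_s(\tilde r^t_s)^2\le\sigma^2 .$$

**Theorem 3.** *Let $m'=\ln(4N/\epsilon)$. Run ORMA with the estimator (3) and $\eta=\lambda=\bigl(1+D+\sigma\sqrt{T/(2m')}\bigr)^{-1}$. Against every adversary, with probability at least $1-\epsilon$,*

$$\max_s\frac{\mathbf{Regret}(s)}{T}\le\Bigl(1+\sqrt{1+4D^2}\Bigr)\sqrt{\frac{2m'}{T}}+\frac{2(1+D)m'}{T}.$$

For $D\le1$ and fixed $\epsilon$, the leading term is at most $3.24\sqrt{2n/T}$. The leading term of (1), which assumes an estimator, is $4\sqrt{2n/T}$.

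## VI. Proof Outline

The upper bound has three steps, proved in Appendix B. First, an expert with large mean regret must have large weight.

**Lemma 1.** *Suppose that $E_t[\tilde r^t_s]=\bar r^t_s$ and $\lambda\tilde r^t_s<1$ always hold. With probability at least $1-\xi$, ORMA satisfies, for all $s$,*

$$\overline{\mathbf{Regret}}(s)\le\frac{\ln w^{T+1}_s}{\eta}+\frac{\ln(N/\xi)}{\lambda}.$$

Second, the total weight $W^t=\sum_sw^t_s$ grows slowly despite the bonus.

**Lemma 2.** *If the estimates lie in $[0,1]$, then $\ln W^{T+1}\le n+\dfrac{\eta(\eta+\lambda)T}{8(1-\lambda)}$.*

Third, regret is close to mean regret.

**Lemma 3.** *For any mechanism, with probability at least $1-2\xi$, all $s$ satisfy*

$$\mathbf{Regret}(s)-\overline{\mathbf{Regret}}(s)\le\sqrt{T/2}\,\Bigl(\sqrt{\ln(N/\xi)}+\sqrt{\ln(1/\xi)}\Bigr).$$

The lower bound uses a *reversal filter* with parameters $\delta\in(0,1)$ and $c\in[-1,1]$. Let $\Omega=\{\pm1\}^d$, and let $\Omega_+$ consist of the vectors with first coordinate $+1$. The state of the filter is a vector of counters $h\in\mathbb Z^{\Omega_+}$. Write an input as $\omega=iu$, with $i=\pm1$ and $u\in\Omega_+$. The filter draws an independent *mark* $\theta\sim\mathrm{Bernoulli}(\delta)$ and then acts as follows.

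1. With probability $(1-c)/2$, independently, it outputs $\omega$ and keeps its state.
2. Otherwise, if $\theta=1$ and $|h_u+i|>|h_u|$, it outputs $-\omega$ and keeps its state.
3. In the remaining case, it outputs $\omega$ and adds $i$ to $h_u$.

The output equals the input in every unmarked round. Nevertheless, the filter can cancel or reverse a small bias of the inputs without knowing it.

**Lemma 4.** *Let $\nu$ be a distribution on $\Omega$ with $1-\delta<\nu(u)/\nu(-u)<(1-\delta)^{-1}$ for all $u$. Define the distribution*

$$\pi_\nu(h)\propto\prod_{u\in\Omega_+}(1-\delta)^{|h_u|}\Bigl(\frac{\nu(u)}{\nu(-u)}\Bigr)^{h_u}.$$

*Start the filter from $\pi_\nu$ and give it independent inputs with law $\nu$. Then the state always has law $\pi_\nu$, and the outputs are independent with law*

$$\nu'(\omega)=\tfrac{1+c}{2}\,\nu(-\omega)+\tfrac{1-c}{2}\,\nu(\omega).$$

In our environments, the inputs determine the estimation errors and the outputs are what the defender sees. An expert whose errors have made it look worse than it is can then also be made to lead on the estimates. This settles the case of small $\kappa$. In the next two lemmas, $\delta\in(0,1/10)$ is fixed and the parameters are far enough along a sequence as in Theorem 2.

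**Lemma 5.** *There is an accurate environment with independent errors in which every mechanism has $\max_s\mathbf{Regret}(s)\ge3(1-\delta)\sqrt{Tn/2}$ with probability $1-o(1)$.*

For larger $\kappa$, the adversary must also hurt the defender's own losses. She divides time into blocks. The errors in each block select a hidden group of experts. In the next block, a single noise term helps that group and hurts everyone else. The feedback reveals the group too slowly for the defender to follow it.

**Lemma 6.** *If $\kappa\ge\delta^2n$, there is an accurate environment in which every mechanism has $\max_s\mathbf{Regret}(s)\ge(1-6\delta)T\Phi$ with probability at least $2\epsilon$.*

Appendix C proves Lemmas 4–6 and Proposition 1. Appendix D derives the theorems.

## VII. Related Work

### A. Auditing in Computer Security

The audit game, the regret criterion and the use of a bounded accurate estimator come from [1], which is the closest earlier work. Later work on audit games [6] computes optimal commitments against a rational employee with known incentives. We keep the worst-case adversary of [1].

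### B. Regret Minimization

*1) Sleeping Experts:* Algorithms for this setting were developed in [4], [7]. The device of charging a sleeping expert the learner's own loss, which we use in Lemmas 2 and 3, appears in [5]. Adaptive algorithms [8], [9] replace $T$ by the time an expert is awake, or by a second-order quantity, at the cost of larger constants and iterated logarithms. See [10] for a recent account. These results assume exact losses, as does the asymptotically optimal constant of [2].

*2) Imperfect Information:* Resler and Mansour [11] find the order of the expected regret when binary losses are observed through noise. Kocák, Neu and Valko [12] treat noisy side observations. Nguyen and Mehta [13] bound per-action regret for sleeping bandits, where the bound grows polynomially with the number of awake actions. Gerchinovitz and Lattimore [14] prove high-probability lower bounds for bandits up to constant factors. None of these results gives the value in Theorem 2.

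*3) Techniques:* Optimistic bias for high-probability bounds originates with Exp3.P [15]. Logarithmic transforms of estimates, analyzed by the supermartingale argument of Lemma 1, are used by Audibert and Bubeck [16] and Neu [17]. We apply the transform to the instantaneous regret and bound its cost sharply in Lemma 2. The estimator (3) is semi-bandit importance weighting [18], applied to the increments of the loss.

The reversal filter is a Metropolis chain [19] whose rejected proposals are output with the opposite sign. Lemma 4 is an output theorem in the style of Burke [20], and its proof is the usual reversibility argument. Hiding an informed drift inside a process that looks like noise is familiar from Kyle's model of insider trading [21].

## VIII. Conclusion and Future Work

We have found the minimax regret of auditing from bounded accurate estimates, to first order in both the number of strategies and the confidence level. We have also shown that inspections alone support a guarantee of the same order. We have not determined the exact value for fixed $N$, the value for independent errors when $\kappa$ is comparable to $n$, or the optimal constant in the setting of Section V.

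## Appendix

### A. Estimating Losses

*Proof of Claim 1:* Sleeping experts have $\tilde r^t_s=\bar r^t_s=0$, so let $s$ be awake. Condition also on the exposure coins, which are independent of $s^t$. Let $e$ range over the pairs $(k,j)$ with $P_{kj}>0$. Then $d_e\ge0$ and $\sum_ed_e\le D$. By (3),

$$\tilde L^t(s)-L^t(s)=-\sum_kf_k(0)+\sum_ed_e\chi_e(s)\frac{\chi_e(s^t)-P_e}{P_e}.$$

It follows that

$$\tilde r^t_s=r^t_s(L^t)+\sum_ed_e\phi_e,\qquad \phi_e=\frac{(P_e-\chi_e(s))(\chi_e(s^t)-P_e)}{P_e}.$$

Each $\phi_e$ has mean zero over $s^t$, which gives the first assertion. If $\chi_e(s)\ne\chi_e(s^t)$ then $\phi_e=1-P_e$, and otherwise $\phi_e\le0$. This gives the second.

For the third, draw $s\sim p^t$ independently of $s^t$. Then $E\phi_e^2=(1-P_e)^2\le1$, so $E(\sum_ed_e\phi_e)^2\le D^2$ by the triangle inequality in $L^2$. The second moment of $r^t_s(L^t)$ is the variance of a $[0,1]$-valued variable, so it is at most $1/4$. The cross term vanishes. ∎

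### B. Upper Bounds

*Proof of Lemma 1:* The factors $e^{\lambda\bar r^t_s}(1-\lambda\tilde r^t_s)$ are positive and have conditional mean $e^{\lambda\bar r^t_s}(1-\lambda\bar r^t_s)\le1$. Their product over $t$ therefore has expectation at most $1$. Its logarithm is

$$\lambda\,\overline{\mathbf{Regret}}(s)-\frac{\lambda}{\eta}\ln w^{T+1}_s .$$

By Markov's inequality, this exceeds $\ln(N/\xi)$ with probability at most $\xi/N$. Take a union bound over $s$. ∎

*Proof of Lemma 2:* Fix a round and its estimates. Draw $s$ from all $N$ experts with probability $w^t_s/W^t$, and let $X=\tilde r^t_s$. Then $EX=0$ and $X\in[a-1,a]$, where $a=\langle p^t,\tilde L^t\rangle\in[0,1]$. Hence $\zeta=-\ln(1-\lambda X)$ lies in an interval of length at most

$$\ln\Bigl(1+\frac{\lambda}{1-\lambda a}\Bigr)\le\ln\frac1{1-\lambda}\le\frac{\lambda}{\sqrt{1-\lambda}}.$$

The last step uses $\ln x\le\sqrt x-1/\sqrt x$ for $x\ge1$.

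Let $\psi(z)=\ln Ee^{z\zeta}$. We have $\psi(0)=0$ and $\psi(-1)=\ln E(1-\lambda X)=0$. The derivative $\psi''(z)$ is the variance of $\zeta$ under a reweighted law, so it is at most $\lambda^2/(4(1-\lambda))$. The function

$$z\mapsto\frac{\lambda^2z(z+1)}{8(1-\lambda)}-\psi(z)$$

is therefore convex. It vanishes at $-1$ and $0$, so it is nonnegative for $z\ge0$. Taking $z=\eta/\lambda$ gives

$$\ln\frac{W^{t+1}}{W^t}=\psi(\eta/\lambda)\le\frac{\eta(\eta+\lambda)}{8(1-\lambda)}.$$

Sum over $t$ and use $W^1=N$. ∎

*Proof of Lemma 3:* Let $\hat L^t(s)$ equal $L^t(s)$ if $s$ is awake, and $\langle p^t,L^t\rangle$ otherwise. Then

$$r^t_s(L^t)-\bar r^t_s=\bigl(\langle p^t,L^t\rangle-E_t\langle p^t,L^t\rangle\bigr)+\bigl(E_t\hat L^t(s)-\hat L^t(s)\bigr).$$

Each bracket is a martingale difference that lies in a predictable interval of length $1$. By the Hoeffding–Azuma inequality [3], a sum of $T$ such terms exceeds $x$ with probability at most $e^{-2x^2/T}$. The first bracket does not depend on $s$, so we bound its sum once, with failure probability $\xi$. We bound the sum of the second bracket for each $s$, with failure probability $\xi/N$. ∎

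### C. Lower Bounds

*Proof of Lemma 4:* We show that after one step the pair (state, output) has law $\pi_\nu\otimes\nu'$. Induction then shows that the state is independent of all earlier outputs, which proves the lemma.

Given that rule 1 applies, the pair has law $\pi_\nu\otimes\nu$. Given that it does not, a proposed move from $h$ to a neighboring state $h'$ is accepted with probability

$$A(h,h')=\min\{1,(1-\delta)^{\|h'\|_1-\|h\|_1}\}.$$

Fix $h$ and $\omega=iu$. Let $h^-$ be obtained from $h$ by subtracting $i$ from $h_u$. The definition of $\pi_\nu$ gives

$$\pi_\nu(h^-)\,\nu(\omega)\,A(h^-,h)=\pi_\nu(h)\,\nu(-\omega)\,A(h,h^-).$$

The pair $(h,\omega)$ arises in two ways. Either input $\omega$ is accepted in state $h^-$, or input $-\omega$ is rejected in state $h$. Its probability is

$$\pi_\nu(h^-)\nu(\omega)A(h^-,h)+\pi_\nu(h)\nu(-\omega)\bigl(1-A(h,h^-)\bigr)=\pi_\nu(h)\nu(-\omega).$$

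Averaging the two cases gives $\pi_\nu\otimes\nu'$. ∎

**Conventions.** We work with gains $G^t=1-2L^t$ and estimated gains $Y^t=1-2\tilde L^t$, which must lie in $[-1,1]$. For an expert that is always awake,

$$2\,\mathbf{Regret}(s)=\sum_t\bigl(G^t(s)-\langle p^t,G^t\rangle\bigr).$$

Fix $\delta\in(0,1/10)$, and then an integer $M$ that is large in terms of $\delta$. Limits are taken along the parameter sequence with $\delta$ and $M$ fixed, and they are uniform over mechanisms. The symbol $O_2(x)$ denotes a random variable with second moment $O(x^2)$.

For Lemmas 5 and 6, put

$$\ell=\ln M,\qquad J=\lfloor n/\ell\rfloor,\qquad b=\lfloor T/J\rfloor .$$

Then $J,b\to\infty$, $J\ell\sim n$ and $Jb\sim T$. Identify $M^J\le N$ of the experts with the strings $s=(s_1,\dots,s_J)\in[M]^J$, and set $s_0=1$. These experts are always awake, and the others never are.

The first $Jb$ rounds form $J$ blocks of length $b$. In later rounds all gains and estimated gains are $0$. Each block uses a fresh filter. We write $\omega_t$, $\theta_t$ and $\omega'_t$ for the input, mark and output in round $t$.

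*Proof of Lemma 5:* Take $\Omega=\{\pm1\}^M$, the uniform law $\nu$, and $c=1$. Start each filter from $\pi_\nu$ and give it independent inputs with law $\nu$. In block $j$, set

$$Y^t(s)=\omega'_t(s_j),\qquad G^t(s)=Y^t(s)-2(1-\theta_t)\,\omega_t(s_j).$$

The gain equals $Y^t(s)$ in marked rounds and $-\omega_t(s_j)$ in the others, so it is $\pm1$. The error vector $Y^t-G^t$ is a centered function of $(\omega_t,\theta_t)$. Thus the environment is accurate and its errors are independent.

By Lemma 4 the outputs are independent and uniform. Since $p^t$ depends only on earlier outputs and private coins, $\sum_t\langle p^t,Y^t\rangle=O_2(\sqrt T)$. The sum $\sum_t\langle p^t,Y^t-G^t\rangle$ is a martingale with bounded increments with respect to the full history, so it is also $O_2(\sqrt T)$. The defender's total gain is therefore $O_2(\sqrt T)$.

Rule 1 never applies when $c=1$. Rules 2 and 3 give, within a block,

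$$\sum_t(\omega_t+\omega'_t)=2\sum_{u\in\Omega_+}\bigl(h^{\rm end}_u-h^{\rm start}_u\bigr)u .$$

Each coordinate of the right side is $O_2(1)$, because both states have law $\pi_\nu$. An expert with $s_j=y$ thus gains

$$-\sum_t(3-2\theta_t)\,\omega_t(y)+O_2(1)$$

in block $j$. Let $\Gamma_j$ be the maximum of this gain over $y$. The $\Gamma_j$ are i.i.d. with $E\Gamma_j^2=O(b)$.

The vectors $(3-2\theta_t)\omega_t$ are i.i.d. and centered, with covariance $(9-8\delta)I$. By the central limit theorem and uniform integrability, $E\Gamma_j/\sqrt b$ tends to $\sqrt{9-8\delta}$ times the expected maximum of $M$ independent standard Gaussians. That expected maximum is asymptotic to $\sqrt{2\ell}$ as $M\to\infty$. For large $M$, the limit therefore strictly exceeds $3(1-\delta)\sqrt{2\ell}$.

The best expert gains $\sum_j\Gamma_j=JE\Gamma_1+O_2(\sqrt T)$. Since $J\sqrt{2b\ell}\sim\sqrt{2Tn}$ and $n\to\infty$, Chebyshev's inequality completes the proof. ∎

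The remaining two proofs use a change of measure.

**Fact 1.** *Suppose that $\kappa\to\infty$, $\mathrm{KL}(Q\|P)\le(1-3\delta)\kappa$ and $Q(\mathcal E)\ge1-2\delta$. Then eventually $P(\mathcal E)\ge2\epsilon$.*

*Proof:* Data processing gives $\mathrm{KL}(Q\|P)\ge Q(\mathcal E)\ln(1/P(\mathcal E))-\ln2$. Hence $\ln(1/P(\mathcal E))\le((1-3\delta)\kappa+\ln2)/(1-2\delta)$, which is eventually at most $\kappa-\ln2$. ∎

**Construction for Lemma 6.** Assume $\kappa\ge\delta^2n$, and set

$$\alpha=\sqrt{\frac{2(1-\delta)\ell}{b}},\quad \beta=\sqrt{\frac{2(1-4\delta)\kappa}{Jb}},\quad \tau=\sqrt{\alpha^2+\beta^2},\quad \rho=\frac\beta\tau,\quad c=\frac\alpha\tau .$$

We have $\tau\to0$, since $n+\kappa=o(T)$.

A symbol $\omega\in\Omega=\{\pm1\}^{M+M^2}$ has coordinates $B_x$ and $Z_{xy}$, for $x,y\in[M]$. Under the base law $\nu$, the $B_x$ are independent fair signs. Given them, the $Z_{xy}$ are independent signs with means $\rho B_x$. This law has full support and is invariant under negation.

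For $|a|\le\tau$, define the tilted law $\nu^a_{xy}=(1+aZ_{xy})\nu$. Under it,

$$EZ_{xy}=a,\quad EB_x=a\rho,\quad EZ_{xy'}=a\rho^2\ \ (y'\ne y),\quad EZ_{x'y'}=0\ \ (x'\ne x).\tag{4}$$

Write $\pi=\pi_\nu$, and let $\pi_{xy}$ be the state distribution that Lemma 4 associates with $\nu^{-\tau}_{xy}$. By that lemma, a filter started from $\pi_{xy}$ turns independent inputs with law $\nu^{-\tau}_{xy}$ into independent outputs with law $\nu^{\alpha}_{xy}$.

For a string of symbols, the likelihood ratio of $\nu^a_{xy}$ to $\nu$ is $F^a_xH^a_{xy}$, where

$$F^a_x=\prod(1+a\rho B_x),\qquad H^a_{xy}=\prod\frac{1+aZ_{xy}}{1+a\rho B_x},$$

and the products run over the string.

**Claim 2.** *Consider at most $b$ independent symbols with law $\nu^a_{xy}$.*

1. *$\ln F^a_x$ has mean at most $(1+o(1))ba^2\rho^2/2$ and variance at most $(1+o(1))ba^2\rho^2$.*
2. *The same holds for $\ln H^a_{xy}$, with $1-\rho^2$ in place of $\rho^2$.*
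3. *$EH^a_{xy'}=1$ for $y'\ne y$.*

*Proof:* Suppose that $z$ is centered under a law $\nu_*$ and is uniformly $o(1)$. Under $(1+z)\nu_*$, the variable $\ln(1+z)$ has mean

$$E_*[(1+z)\ln(1+z)-z]=(1+o(1))E_*z^2/2,$$

and its second moment is $(1+o(1))E_*z^2$.

For part 1, take $\nu_*=\nu$ and $z=a\rho B_x$. The sign $B_x$ has the same law under $(1+z)\nu$ as under $\nu^a_{xy}$.

For part 2, take $\nu_*=(1+a\rho B_x)\nu$ and $z=a(Z_{xy}-\rho B_x)/(1+a\rho B_x)$. Then $(1+z)\nu_*=\nu^a_{xy}$ and $E_*z^2=(1+o(1))a^2(1-\rho^2)$.

Part 3 holds because $Z_{xy'}$ still has conditional mean $\rho B_x$ given $B_x$. ∎

*The environment.* The adversary generates hidden labels $S_0=1,S_1,\dots,S_J$. In block $j$, let $x=S_{j-1}$. She starts the filter from $h\sim\pi$ and gives it independent inputs with law $\nu$. She sets

$$Y^t(s)=Z_{s_{j-1}s_j}(\omega'_t),\qquad G^t(s)=Y^t(s)-(1-\theta_t)X_s(\omega_t),$$

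where

$$X_s=\begin{cases}2Z_{xs_j}&\text{if }s_{j-1}=x,\\ Z_{s_{j-1}s_j}-B_x&\text{otherwise.}\end{cases}$$

At the end of the block she chooses $S_j=y$ with probability proportional to

$$\Lambda_{j,y}=\frac{\pi_{xy}(h)}{\pi(h)}\,F^{-\tau}_xH^{-\tau}_{xy},$$

evaluated on the initial state and the inputs of the block.

In a marked round $G^t=Y^t$. In an unmarked round $\omega'_t=\omega_t$, so $G^t(s)$ is $-Z_{xs_j}(\omega_t)$ or $B_x(\omega_t)$. All gains are therefore $\pm1$. The pair $(\omega_t,\theta_t)$ is independent of the past and $E_\nu X_s=0$, so the environment is accurate.

Fix a mechanism, and let $P$ be the law of the whole game. Define a second law $Q$ as follows. The labels $S_1,\dots,S_J$ are independent and uniform. Given the labels, block $j$ has initial state with law $\pi_{S_{j-1}S_j}$ and independent inputs with law $\nu^{-\tau}_{S_{j-1}S_j}$. All other coins and formulas are unchanged. Comparing the two laws block by block gives

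$$\frac{dQ}{dP}=\prod_{j=1}^J\frac{\Lambda_{j,S_j}/M}{\Lambda_{j,S_j}/\sum_y\Lambda_{j,y}}=\prod_{j=1}^J\frac1M\sum_y\Lambda_{j,y}.$$

**Claim 3.** *For large $M$, eventually $\mathrm{KL}(Q\|P)\le(1-3\delta)\kappa$.*

*Proof:* Since $r^k+r^{-k}\ge2$ for $r>0$, the normalizing constant of $\pi_{xy'}$ is at least that of $\pi$. Hence $\pi_{xy'}(h)/\pi(h)\le\bigl(\frac{1+\tau}{1-\tau}\bigr)^{\|h\|_1}$ for every $y'$.

Condition on $S_{j-1}=x$ and $S_j=y$. Using $v+v'\le(1+v)(1+v')$, we see that $\ln\bigl(\frac1M\sum_{y'}\Lambda_{j,y'}\bigr)$ is at most

$$\|h\|_1\ln\frac{1+\tau}{1-\tau}+\ln F^{-\tau}_x+\ln\Bigl(1+\frac{H^{-\tau}_{xy}}{M}\Bigr)+\ln\Bigl(1+\frac1M\sum_{y'\ne y}H^{-\tau}_{xy'}\Bigr).$$

We bound the $Q$-expectations of these four terms.

- The first is $o(1)$, because $E\|h\|_1=O(1)$.
- The second is at most $(1+o(1))b\beta^2/2$, by Claim 2.
- For the third, note that $\tau^2(1-\rho^2)=\alpha^2$. By Claim 2, $\ln H^{-\tau}_{xy}$ eventually has mean at most $\ell$ and variance at most $2\ell$. The expectation is thus at most $\ln2+E(\ln H^{-\tau}_{xy}-\ell)_+\le\ln2+\sqrt{2\ell}$.
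- The fourth is at most $\ln2$, by Jensen's inequality and Claim 2.

Summing over the blocks gives

$$\mathrm{KL}(Q\|P)\le(1+o(1))(1-4\delta)\kappa+J(2+\sqrt{2\ell}).$$

Since $J\le\kappa/(\delta^2\ell)$, the last term is at most $\delta\kappa/2$ for large $M$. ∎

For a round $t$ in block $j$, let $q_t$ be the mass that $p^t$ puts on $\{s:s_{j-1}=S_{j-1}\}$.

**Claim 4.** *For large $M$, eventually $E_Q[q_t]\le\delta^2/2$ in every round of every block $j\ge2$.*

*Proof:* Draw an expert from $p^t$, and let $\hat x$ be its coordinate $j-1$. Then $E_Q[q_t]=Q(\hat x=S_{j-1})$.

Condition on the labels up to $v=S_{j-2}$, on the blocks before block $j-1$, and on the defender's coins. The labels $x=S_{j-1}$ and $y=S_j$ remain independent and uniform. The guess $\hat x$ is a randomized function of two strings: the outputs of block $j-1$, and the outputs of block $j$ before round $t$. Given $x$ and $y$, all their symbols are independent, with laws $\nu^\alpha_{vx}$ and $\nu^\alpha_{xy}$ respectively.

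Let $R$ be the law under which these symbols are independent with laws $(1+\alpha\rho B_v)\nu$ and $\nu$ respectively. It does not depend on $x$. Given $x$, the two strings have density

$$g_x=H^\alpha_{vx}\cdot F^\alpha_x\cdot\frac1M\sum_{y'}H^\alpha_{xy'}$$

with respect to $R$. The first factor is evaluated on the first string, and the other two on the second.

Now fix $x$ and $y$. By Claim 2, both $\ln(H^\alpha_{vx}F^\alpha_x)$ and $\ln H^\alpha_{xy}$ have mean at most $(1-\delta+o(1))\ell$ and, eventually, variance at most $2\ell$. By Chebyshev's inequality, each exceeds $(1-\delta/2)\ell$ with probability at most $32/(\delta^2\ell)$. By Markov's inequality, $\frac1M\sum_{y'\ne y}H^\alpha_{xy'}$ exceeds $M^{\delta/4}$ with probability at most $M^{-\delta/4}$.

Outside these three events, $g_x\le2M^{1-\delta/4}$. The probability that the guess is correct and this inequality holds is at most

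$$\frac1M\sum_x2M^{1-\delta/4}R(\hat x=x)=2M^{-\delta/4}.$$

Therefore $E_Q[q_t]\le64/(\delta^2\ell)+3M^{-\delta/4}$, which is at most $\delta^2/2$ for large $M$. ∎

*Proof of Lemma 6:* We work under $Q$ and compare with the expert $S=(S_1,\dots,S_J)$. We have

$$2\,\mathbf{Regret}(S)=\sum_{t\le Jb}\bigl(Y^t(S)-\langle p^t,Y^t\rangle\bigr)+\sum_{t\le Jb}(1-\theta_t)\sum_sp^t_s\bigl(X_s(\omega_t)-X_S(\omega_t)\bigr).$$

For a term of the first sum, condition on $S$, the defender's coins and the earlier outputs. The next output has law $\nu^\alpha_{S_{j-1}S_j}$. By (4), the term has conditional mean at least $\alpha(1-q_t)$.

For a term of the second sum, condition on $S$, the defender's coins and the full past. The next input has law $\nu^{-\tau}_{S_{j-1}S_j}$ and is independent of its mark. By (4), $X_S$ has mean $-2\tau$. The variable $X_s$ has mean at least $-2\tau$ if $s_{j-1}=S_{j-1}$, and mean $\tau\rho=\beta$ otherwise. The term thus has conditional mean at least $(1-\delta)(2\tau+\beta)(1-q_t)$.

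Each sum differs from the sum of its conditional means by a martingale with bounded increments, in its own filtration. Hence

$$2\,\mathbf{Regret}(S)\ge(1-\delta)(\alpha+2\tau+\beta)\sum_{t\le Jb}(1-q_t)+O_2(\sqrt T).$$

By Claim 4, $E_Q\sum_tq_t\le b+\delta^2Jb/2$, which is eventually at most $\delta^2Jb$. So $\sum_tq_t\le\delta Jb$ with $Q$-probability at least $1-\delta$. Our choice of parameters gives

$$Jb(\alpha+2\tau+\beta)\ge(1-o(1))\sqrt{1-4\delta}\cdot2T\Phi .$$

Moreover, $\sqrt T=o(T\Phi)$ and $(1-\delta)^2\sqrt{1-4\delta}>1-6\delta$. It follows that eventually $\mathbf{Regret}(S)\ge(1-6\delta)T\Phi$ with $Q$-probability at least $1-2\delta$. Since $\kappa\ge\delta^2n\to\infty$, Claim 3 and Fact 1 show that this event has $P$-probability at least $2\epsilon$. ∎

*Proof of Proposition 1:* Keep all $N$ experts awake. Use one filter for all $T$ rounds, with $\Omega=\{\pm1\}$ and $c=-\delta$. Set

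$$Y^t(1)=\omega'_t,\qquad G^t(1)=\omega'_t-2(1-\theta_t)\omega_t,$$

and give every other expert the negatives of these values. Under $P$ the inputs are independent fair signs, so the environment is accurate with independent errors. Under $Q$ they are independent with mean $-\beta$, where now $\beta=\sqrt{2(1-4\delta)\kappa/T}$. In both cases the filter starts from the distribution in Lemma 4.

The initial state contributes $o(1)$ to the divergence, as in Claim 3. Thus $\mathrm{KL}(Q\|P)\le(1+o(1))T\beta^2/2+o(1)$, which is eventually at most $(1-3\delta)\kappa$.

Under $Q$, the outputs are independent with mean $-\delta\beta$. Hoeffding's inequality gives

$$Q\Bigl(\sum_{i<t}\omega'_i\ge0\Bigr)\le e^{-(t-1)\delta^2\beta^2/2}.$$

These probabilities sum to $O(1+T/\kappa)=o(T)$. Whenever $\sum_{i<t}\omega'_i<0$, a monotone mechanism has $p^t_1\le1/N$. Hence $E_Q\sum_tp^t_1=o(T)$.

Using the two filtrations from the proof of Lemma 6, we get

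$$\mathbf{Regret}(1)=\sum_t(1-p^t_1)G^t(1)=(2-3\delta)\beta\sum_t(1-p^t_1)+O_2(\sqrt T).$$

This is at least $(2-4\delta)\beta T$ with $Q$-probability $1-o(1)$. Apply Fact 1, and let $\delta$ tend to $0$ sufficiently slowly. ∎

### D. Main Theorems

*Proof of Theorem 1:* Put $k=1+\sqrt{8m/T}$, so that $1-\lambda=1/k$. Apply Lemma 1 with $\xi=\epsilon/3$, and bound $w^{T+1}_s\le W^{T+1}$ by Lemma 2. With probability at least $1-\epsilon/3$, all $s$ satisfy

$$\begin{aligned}\overline{\mathbf{Regret}}(s)&\le\frac n\eta+\frac m\lambda+\frac{(\eta+\lambda)kT}{8}\\&=(k+1)\sqrt{T/8}\,(\sqrt n+\sqrt m)\\&\le\sqrt{T/2}\,(\sqrt n+\sqrt m)+2m .\end{aligned}\tag{5}$$

Add the bound of Lemma 3 with $\xi=\epsilon/3$, and divide by $T$. ∎

*Proof of Theorem 2:* Theorem 1 gives $V\le(1+o(1))\Phi$.

For the converse, fix $\delta\in(0,1/10)$. For the terms of the sequence with $\kappa\le\delta^2n$, we have $T\Phi\le3(1+\delta)\sqrt{Tn/2}$. Lemma 5 then forces regret at least $(1-2\delta)T\Phi$ with probability $1-o(1)$. Lemma 6 applies to the other terms. Since $\epsilon\le1/2$, in both cases there is eventually an accurate environment in which every mechanism satisfies

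$$\Pr\bigl[\max_s\mathbf{Regret}(s)\ge(1-6\delta)T\Phi\bigr]>3\epsilon/2 .\tag{6}$$

As $\delta$ is arbitrary, $V\ge(1-o(1))\Phi$. Both environments have a constant awake set and ignore the defender's moves. If $\kappa=o(n)$, only Lemma 5 is needed, and its errors are independent. ∎

*Proof of Remark 2:* The upper bound is (5). For the lower bound, combine (6) with Lemma 3 for $\xi=\epsilon/4$. With probability greater than $\epsilon$, some expert has mean regret at least

$$(1-6\delta)T\Phi-\sqrt{T/2}\,\Bigl(\sqrt{\ln(4N/\epsilon)}+\sqrt{\ln(4/\epsilon)}\Bigr).$$

This is at least $(1-18\delta-o(1))\sqrt{T/2}\,(\sqrt n+\sqrt{n+\kappa})$, and $\delta$ is arbitrary. ∎

*Proof of Theorem 3:* We have $\lambda(1+D)<1$. For $x\le1+D$,

$$\frac1{1-\lambda x}=1+\lambda x+\frac{\lambda^2x^2}{1-\lambda x}\le1+\lambda x+\frac{\lambda^2x^2}{1-\lambda(1+D)}.$$

Since $\eta=\lambda$ and $\sum_sw^t_s\tilde r^t_s=0$, Claim 1 gives

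$$E_tW^{t+1}\le W^t\exp\Bigl(\frac{\lambda^2\sigma^2}{1-\lambda(1+D)}\Bigr).$$

By Markov's inequality, $\ln W^{T+1}\le m'+\lambda^2\sigma^2T/(1-\lambda(1+D))$ with probability at least $1-\epsilon/4$. Claim 1 also verifies the hypotheses of Lemma 1, which we apply with $\xi=\epsilon/4$. With probability at least $1-\epsilon/2$, all $s$ then satisfy

$$\overline{\mathbf{Regret}}(s)\le\frac{2m'}{\lambda}+\frac{\sigma^2T}{1/\lambda-(1+D)}=2\sigma\sqrt{2Tm'}+2(1+D)m' .$$

Lemma 3 with $\xi=\epsilon/4$ adds at most $\sqrt{2Tm'}$. Since $2\sigma=\sqrt{1+4D^2}$, dividing by $T$ gives the theorem. ∎
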